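\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\xmin}{x_{\min}}
\newcommand{\xmax}{x_{\max}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\operatorname{err}}

\title{Spectral Estimation with Windowed Single-Snapshot ESPRIT:\\
Optimal Stability Down to Exactly Two Rayleigh Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fannjiang's stability theorem for Single-Snapshot ESPRIT (SS-ESPRIT) requires a
separation of $\rho>2$ Rayleigh lengths, and its error bound grows with
$(\rho-2)^{-2}$ and with the dynamic range. We determine the optimal error on the
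whole range $\rho\ge2$, endpoint included.

From $M+1$ samples with noise $\ep$ and Hankel noise matrix $E$, a windowed SS-ESPRIT
followed by a few Gauss--Newton steps recovers the $j$th of $s$ frequencies, of
amplitude $x_j$, with error at most
\[
\frac{C}{|x_j|}\min\Big\{\frac{\|\ep\|_2}{M^{3/2}},\
\frac{(1+\log\kappa)\|E\|_2}{M^2}\Big\},
\qquad \kappa\le\min\Big\{s,\frac{\rho}{\rho-2}\Big\},
\]
provided $\|E\|_2\le c\,\xmin M/\kappa^3$. The constants are absolute, so the first
bound does not deteriorate at all at the critical separation. Both bounds are minimax
optimal, including the logarithm. A constrained best fit has the same accuracy up to
the optimal noise level $\|\ep\|_2\le c\,\xmin\sqrt M$. The main tool is an inequality
of Ingham type for two frequency sets at the critical gap.
\end{abstract}

\section{Introduction}

Write $e(t)=e^{2\pi it}$. We observe $M+1$ noisy samples of a sum of $s$ exponentials,
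\begin{equation}\label{model}
y^\ep=y+\ep,\qquad y=\sum_{j=1}^s x_j\phi(\om_j),\qquad
\phi(\om)=[e(a\om)]_{a=0}^M ,
\end{equation}
and wish to find the frequencies $\cS=\{\om_1,\dots,\om_s\}\subset\mathbb R/\mathbb Z$
and the nonzero complex amplitudes $x_j$. Let $d$ be the distance on
$\mathbb R/\mathbb Z$, and put $z_j=e(\om_j)$, $\xmin=\min_j|x_j|$,
$\xmax=\max_j|x_j|$. With $L=\lfloor (M+1)/2\rfloor$, the Hankel matrices of a vector
$r\in\mathbb C^{M+1}$ and of the noise are
\[
\HH(r)=[r_{a+b}]_{0\le a\le L,\ 0\le b\le M-L},\qquad E=\HH(\ep).
\]
The symbol $\|\cdot\|_2$ denotes the Euclidean or the spectral norm. The positive
constants $C,c$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute unless
stated otherwise.

Throughout, $s$ and $\delta$ are known and $\cS$ is $\delta$-separated:
\begin{equation}\label{sep}
d(\om_j,\om_k)\ge\delta\quad(j\ne k),\qquad \frac1L\le\delta\le\frac1s .
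\end{equation}
The last inequality is automatic for $s\ge2$. In units of the Rayleigh length,
$1\ {\rm RL}=1/M$, the separation is $\rho=M\delta$, and \eqref{sep} allows every
$\rho\ge2$. It also allows $2s=M+1$. We measure the proximity to the critical case by
\begin{equation}\label{kappa}
\kappa=\min\Big\{s,\frac{L\delta}{L\delta-1}\Big\},\qquad \ell=1+\log\kappa .
\end{equation}
Thus $1\le\kappa\le s\le L$, and $\kappa\le\rho/(\rho-2)$ when $\rho>2$.

For $\rho>2(1-4\pi/M)^{-1/2}$, Fannjiang \cite[Theorem 4]{F} bounds the perturbation
of the SS-ESPRIT matrix by a quantity which, for large $M$ and small noise, has order
\begin{equation}\label{old}
\frac{\xmax}{\xmin}\,\frac1{(1-4\rho^{-2})^2}\,\frac{\|E\|_2}{\xmin M}.
\end{equation}
The pole at $\rho=2$ comes from the least singular value of a Vandermonde matrix.
That singular value does degenerate, because Ingham's $L^2$ inequality is false at the
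critical gap \cite{I36}. We show that the individual frequencies and amplitudes remain
stable nevertheless. The main result is Theorem \ref{main}, and Theorem \ref{lower}
gives the matching lower bounds. Later work is compared in Section \ref{concl}.

\subsection{Windowed Single-Snapshot ESPRIT}

The algorithm adds two standard devices, a taper and Gauss--Newton refinement, to the
single-snapshot form \cite{F} of ESPRIT \cite{RK}. Let
\[
m=\Big\lceil\frac L{8\kappa}\Big\rceil,\qquad
w_a=\min\Big\{1,\frac{a+1}m,\frac{L-a}m\Big\}\quad(0\le a<L),
\]
and $w_a=0$ for all other integers $a$. Form the $L\times L$ matrices
\[
T_1=[w_a\,y^\ep_{a+b}\,w_b],\qquad T_2=[w_a\,y^\ep_{a+b+1}\,w_b].
\]
Let $U\Sigma V^*$ be the singular value decomposition of $T_1$ truncated to rank $s$,
and set
\begin{equation}\label{psi}
\hat\Psi=\Sigma^{-1}U^*T_2V .
\end{equation}
The arguments of its eigenvalues, divided by $2\pi$, are the initial estimates
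$\xi_1,\dots,\xi_s$. Without the weights this is SS-ESPRIT applied to the first $2L$
samples.

To treat both measures of the noise at once, we use the norm
\[
\|r\|_*=\min_{r=r'+r''}\Big\{\frac{\ell\,\|\HH(r')\|_2}M+\frac{\|r''\|_2}{\sqrt M}\Big\}.
\]
Since $\|\HH(r'')\|_2\le\sum_a|r''_a|\le\sqrt{2M}\,\|r''\|_2$, it satisfies
\begin{equation}\label{star}
\frac{c\,\|\HH(r)\|_2}M\le\|r\|_*\le
\min\Big\{\frac{\|r\|_2}{\sqrt M},\frac{\ell\,\|\HH(r)\|_2}M\Big\}.
\end{equation}
One refinement step consists of the semidefinite program and the update
\begin{equation}\label{GN}
(\alpha,\beta)\in\operatorname*{arg\,min}_{\alpha,\beta\in\mathbb C^s}
\Big\|y^\ep-\sum_j\big(\alpha_j\phi(\xi_j)+\beta_j\phi'(\xi_j)\big)\Big\|_*,
\qquad \xi_j^+=\xi_j+\operatorname{Re}\frac{\beta_j}{\alpha_j}.
\end{equation}
\emph{Refined SS-ESPRIT} performs $1+\lceil3\log_2\kappa\rceil$ such steps. It returns
the last $\xi^+$ and $\alpha$ as $\hat\om$ and $\hat x$.

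\section{Stability analysis}

We use two known results. The first is the two-sided large sieve inequality; see also
\cite[Theorem 3.2]{D}.

\begin{theorem}[\cite{MV}]\label{sieve}
If the $\xi_j$ are $\eta$-separated and $I$ consists of $N$ consecutive integers, then
\[
(N-\eta^{-1})\sum_j|c_j|^2\le\sum_{a\in I}\Big|\sum_jc_je(a\xi_j)\Big|^2
\le(N+\eta^{-1})\sum_j|c_j|^2 .
\]
\end{theorem}

For $1/(2L)$-separated points $\xi_j$ this gives
\begin{equation}\label{hs}
\Big\|\HH\Big(\sum_jc_j\phi^{(p)}(\xi_j)\Big)\Big\|_2\le CM^{p+1}\max_j|c_j|,
\qquad p=0,1,2 .
\end{equation}
Indeed, for $p=0$ the matrix is $[e(a\xi_j)]\diag(c_j)[e(b\xi_j)]^T$. Each derivative
multiplies the entry $(a,b)$ by $2\pi i(a+b)$, and hence the norm by at most $2\pi M$.

The second is Nehari's theorem for finite matrices. It is usually stated for Toeplitz
matrices, which differ from Hankel matrices by the order of the columns.

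\begin{theorem}[\cite{BT,NF}]\label{nehari}
For every matrix $H=[r_{a+b}]_{0\le a,b<L}$ there is a function $g$ with
$\|g\|_\infty\le C\|H\|_2$ and $r_a=\int_0^1g(t)e(at)\,dt$ for $0\le a\le2L-2$.
\end{theorem}

For a polynomial $h=\sum h_az^a$ of degree at most $2L-1$ put
$\langle r,h\rangle=\sum r_ah_a$, so that $\langle\phi(\om),h\rangle=h(e(\om))$.
Adding one exponential to $g$ to match $r_{2L-1}$ as well, we get
$|\langle r,h\rangle|\le C\|\HH(r)\|_2\|h\|_{L^1}$, where $L^p$ refers to normalized
measure on the unit circle. Together with Parseval's identity this shows that
\begin{equation}\label{dual}
\|h\|_{L^1}\le\frac{C\ell}L,\quad\|h\|_{L^2}\le\frac C{\sqrt L}
\qquad\Longrightarrow\qquad|\langle r,h\rangle|\le C\|r\|_*\ \text{ for all }r .
\end{equation}

\subsection{Ingham inequalities at the critical gap}

Ingham \cite{I50} found that, at the critical gap, each single coefficient of an
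exponential sum is still bounded by the $L^1$ norm of the sum. The proof, as given by
Mordell \cite{Mor}, rounds the frequencies to a lattice and uses the interlacing of
zeros and poles. The next lemma is a continuous form of that idea.

\begin{lemma}\label{herg}
Let $\Theta$ have bounded variation on $[0,1]$, vanish at $0$ and $1$, and be Lipschitz
near these two points. Suppose $0\le\Theta\le1$ on $(0,\frac12)$ and
$-1\le\Theta\le0$ on $(\frac12,1)$. Then there is a probability measure $\varpi$ on the
unit circle such that, for $|z|<1$,
\[
W(z):=\exp\Big(-\int_0^1\log\frac{|e(t)-z|}{|e(t)-1|}\,d\Theta(t)\Big)
\le\int\frac{|1-\zeta|}{|\zeta-z|}\,d\varpi(\zeta).
\]
\end{lemma}

\begin{proof}
The map $v=i(1+z)/(1-z)$ takes the disc to the upper half-plane and $\zeta=e(t)$ to
$u=-\cot\pi t$. We have $|u-v|=2|\zeta-z|/(|1-\zeta||1-z|)$. As a function of $u$,
$\Theta$ decays at least like $1/|u|$. Since $\int d\Theta=0$, integration by parts gives
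$\log W=\operatorname{Re}\int_{\mathbb R}\Theta\,du/(u-v)$. Put
\[
F(v)=-\frac1v\exp\int_{\mathbb R}\frac{\Theta\,du}{u-v}.
\]
Because $\arg(-1/v)=\int_0^\infty\operatorname{Im}(u-v)^{-1}du$, an argument of $F(v)$ is
\[
\int_{\mathbb R}(\Theta+1_{u>0})\,\operatorname{Im}\frac1{u-v}\,du\ \in[0,\pi].
\]
So $F$ is analytic with $\operatorname{Im}F\ge0$, and $-iYF(iY)\to1$ as $Y\to\infty$ by
dominated convergence. By Nevanlinna's representation theorem, these properties imply
$F(v)=\int d\varpi(u)/(u-v)$ for a probability measure $\varpi$. Finally $W=|vF(v)|$ and
$|v|/|u-v|=|1+z||1-\zeta|/(2|\zeta-z|)$.
\end{proof}

We first deduce the discrete form of the Ingham--Mordell inequality.

\begin{lemma}\label{IM}
For each $j$ there is a polynomial $p_j$ of degree less than $L$, with $p_j(z_j)=1$ and
$p_j(z_k)=0$ for $k\ne j$, whose coefficients have modulus at most $2/L$.
\end{lemma}

\begin{proof}
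Rotate so that $\om_j=0$, and take the other $\om_k$ in $(-\frac12,\frac12]$. Round each
$\om_k$ towards zero to a multiple $t_k$ of $1/L$. By \eqref{sep} the $t_k$ are distinct
and nonzero modulo $1$. Hence
\[
p_j(z)=\frac{1-z^L}{L(1-z)}\prod_{k\ne j}\frac{(z-z_k)(1-e(t_k))}{(z-e(t_k))(1-z_k)}
\]
is a polynomial with the required degree and values. The modulus of the product is
$W(z)$ for
$\Theta=\sum_{\om_k>0}1_{[t_k,\om_k)}-\sum_{\om_k<0}1_{[1+\om_k,1+t_k)}$,
and these intervals are disjoint. Let $z$ tend radially to a root $\zeta\ne1$ of
$\zeta^L=1$. Lemma \ref{herg} and dominated convergence give
$|p_j(\zeta)|\le\varpi(\{\zeta\})$. Thus $\sum_{\zeta^L=1}|p_j(\zeta)|\le2$, and
discrete Fourier inversion bounds the coefficients.
\end{proof}

To locate a frequency we need a polynomial that vanishes on two separated sets in
arbitrary relative position. The following construction is the key step. It fills the
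gaps of the two sets jointly with auxiliary zeros.

\begin{proposition}\label{cert}
Let $\cS'$ be a second $\delta$-separated set of $s$ points, possibly equal to $\cS$.
Fix $j$, let $\om'$ be a point of $\cS'$ nearest to $\om_j$, and put $z'=e(\om')$ and
$\Delta=|z_j-z'|+1/L$. There is a polynomial $f$ of degree at most $2L-2$, with
$f(z_j)=1$ and divisible by
\[
B_0(z)=\prod_{\om\in\cS\setminus\{\om_j\}}(z-e(\om))
\prod_{\om\in\cS'\setminus\{\om'\}}(z-e(\om)),
\]
such that $f$ and $h=(z-z')f/\Delta$ satisfy, for all $r\in\mathbb C^{M+1}$,
\[
|\langle r,h\rangle|\le C\|r\|_*,\qquad|\langle r,f\rangle|\le CL\Delta\|r\|_* .
\]
\end{proposition}

\begin{proof}
By \eqref{dual} it suffices to estimate $L^1$ and $L^2$ norms, so we may rotate and
assume $\om_j=0$. Set
\[
n=\max\{\lceil1/\delta\rceil,\lceil L/2\rceil\},\qquad q=\lfloor n/s\rfloor-1,\qquad
k=\Big\lfloor\frac{2(L-n)+q}3\Big\rfloor+1 .
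\]
Then $s\le n\le L$ and $n\asymp L$. From $q+1\ge n/(2s)$,
$L-n+1\ge(L-1/\delta)/2$ and $L/\kappa=\max\{L/s,L-1/\delta\}$ we obtain
\begin{equation}\label{k}
k\ge\frac n{6s},\qquad k\ge\frac L{12\kappa}.
\end{equation}
Until the last step, $z=e^{-1/L}e(\om)$ lies on the circle of radius $e^{-1/L}$. There
$|z-e(t)|\asymp L^{-1}+d(\om,t)$.

\emph{Step 1: spreading the zeros.}
For each point $\lambda$ of $\cS$ and each point $\lambda$ of $\cS'$, take the measure
$n\,dt$ on the arc of length $1/n$ centered at $\lambda$. Let $\mu$ be the sum of these
$2s$ probability measures. Arcs from the same set do not overlap, so $\mu\le2n\,dt$.
Write $\cU^\mu(z)=\int\log|z-e(t)|\,d\mu(t)$.

The second $t$-derivative of $\log|z-e(t)|$ is at most $4\pi^2|z-e(t)|^{-2}$ in modulus.
So the average of this function over the arc at $\lambda$ differs from its value at
$\lambda$ by $O((1+Ld(\om,\lambda))^{-2})$. By separation these errors sum to $O(1)$.

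At the point $1$ in place of $z$, the same estimate holds for the $\lambda$ with
$d(\lambda,0)\ge1/n$. There are at most three other $\lambda$, and for them the average
is $-\log L+O(1)$. Every zero of $B_0$ corresponds to a $\lambda$ with
$d(\lambda,0)\ge1/(2n)$, by the choice of $\om'$. Therefore
\begin{equation}\label{B}
|(z-1)(z-z')B_0(z)|\asymp\exp\cU^\mu(z),\qquad
\frac\Delta L\,|B_0(1)|\asymp\exp\cU^\mu(1).
\end{equation}

\emph{Step 2: filling the gaps.}
Let $\gamma=q/(2n-2s)$, with $\gamma=0$ if $n=s$. Then $2s\gamma\le1$. The measure
\[
\nu=(1-\gamma)(2n\,dt-\mu)
\]
is nonnegative, has bounded density, and has the integer mass $2n-2s-q$. Lebesgue
measure has potential zero on the closed disc, so $\cU^\nu=-(1-\gamma)\cU^\mu$ there.
Define
\[
N(t)=\lfloor\nu[0,t]\rfloor\quad(0\le t<\tfrac12),\qquad
N(t)=\lceil\nu[0,t]\rceil\quad(\tfrac12\le t\le1).
\]
This function is nondecreasing, and constant near $0$ and near $1$. Let $G$ be the
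polynomial with $G(1)=1$ that has a zero at $e(t)$ for each jump point $t$ of $N$, with
multiplicity equal to the jump. Its degree is $2n-2s-q$. The function
$\Theta(t)=\nu[0,t]-N(t)$ satisfies the hypotheses of Lemma \ref{herg}, and the
corresponding $W$ obeys
\begin{equation}\label{W}
|G(z)|\exp\big(\cU^\mu(z)-\cU^\mu(1)\big)
=W(z)\exp\big(\gamma(\cU^\mu(z)-\cU^\mu(1))\big).
\end{equation}
The probability measure $\mu/(2s)$ has density at most $n/s$. Splitting the integral at
$d(t,0)=s/n$ gives $\int|1-e(t)|^{-1/2}d\mu/(2s)\le C(n/s)^{1/2}$. By $2s\gamma\le1$ and
Jensen's inequality, the last factor of \eqref{W} is thus at most
\begin{equation}\label{jensen}
\bigg(\int\Big(1+\frac{|1-z|}{|1-e(t)|}\Big)^{1/2}\frac{d\mu(t)}{2s}\bigg)^2
\le C\Big(1+\frac ns|1-z|\Big)\le C(1+k|1-z|).
\end{equation}

\emph{Step 3: localization.}
Put
\[
K(z)=\Big(\frac{1-z^k}{k(1-z)}\Big)^3,\qquad f=\frac{B_0\,G\,K}{B_0(1)} .
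\]
Then $f(1)=1$ and $\deg f\le(2s-2)+(2n-2s-q)+(2L-2n+q)=2L-2$. Also
$|K(z)|\le C(1+k|1-z|)^{-3}$. Combining \eqref{B}--\eqref{jensen}, and then using
Lemma \ref{herg} and $|1-\zeta|\le|1-z|+|\zeta-z|$, we find
\[
|h(z)|\le\frac{C\,W(z)}{L|1-z|(1+k|1-z|)^2}
\le\frac C{L(1+k|1-z|)^2}\Big(\frac1{|1-z|}+\int\frac{d\varpi(\zeta)}{|\zeta-z|}\Big).
\]
Uniformly in $|\zeta|=1$,
\[
\int_0^1\frac{d\om}{|\zeta-z|^2}\le CL,\qquad
\int_0^1\frac{d\om}{(1+k|1-z|)^2|\zeta-z|}\le C\log\Big(2+\frac Lk\Big)\le C\ell .
\]
In the second integral, the region $|\zeta-z|\ge1/k$ contributes at most
$k\int(1+k|1-z|)^{-2}d\om\le C$. The rest contributes the logarithm, which is bounded by
\eqref{k}. By Minkowski's inequality, the $L^1$ and $L^2$ norms of $h$ on the circle of
radius $e^{-1/L}$ are at most $C\ell/L$ and $C/\sqrt L$. On that circle we also have
$|f|\le CL\Delta|h|$.

For a polynomial of degree at most $2L$, passing from this circle to the unit circle
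multiplies $L^p$ norms by at most $e^2$, because the integral means of the reversed
polynomial increase with the radius. Now \eqref{dual} completes the proof.
\end{proof}

\begin{theorem}\label{ingham}
Assume \eqref{sep}.

{\rm(a)} Let $y'=\sum_{j=1}^sx_j'\phi(\om_j')$ also have $\delta$-separated frequencies.
If $\|y-y'\|_*\le c\,\xmin$, then after relabeling
\[
|x_j-x_j'|+M|x_j|\,d(\om_j,\om_j')\le C\|y-y'\|_*,\qquad j=1,\dots,s .
\]

{\rm(b)} If $d(\xi_j,\om_j)\le c/(\ell M)$ for all $j$, then for all
$\alpha,\beta\in\mathbb C^s$
\[
\max_j\big(|\alpha_j|+M|\beta_j|\big)\le
C\Big\|\sum_j\big(\alpha_j\phi(\xi_j)+\beta_j\phi'(\xi_j)\big)\Big\|_* .
\]
\end{theorem}

\begin{proof}
(a) Take $f,h$ from Proposition \ref{cert} with $\cS'=\{\om_k'\}$. Then
$\langle y-y',h\rangle=x_j(z_j-z')/\Delta$, so
\[
|x_j|\min\{1,Md(\om_j,\om')\}\le C\|y-y'\|_* .
\]
For small $c$ this forces $d(\om_j,\om')<1/(2L)$. Different $j$ then have different
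nearest points, which we label $\om_j'$. This proves the frequency bound and shows that
$L\Delta\le C$. Next, $\langle y-y',f\rangle=x_j-x_j'f(z')$. By \eqref{star},
\[
|f(z')-1|=|\langle\phi(\om'_j)-\phi(\om_j),f\rangle|\le CMd(\om_j,\om_j')\le\tfrac12 .
\]
The amplitude bound follows from
$(x_j-x_j')f(z')=\langle y-y',f\rangle+x_j(f(z')-1)$.

(b) Call the sum $r$, and suppose first that $\xi_j=\om_j$ for all $j$. Take
$\cS'=\cS$. Then $f$ and $h=L(z-z_j)f$ have double zeros at the other nodes, so
\[
\langle r,h\rangle=2\pi iz_jL\beta_j,\qquad
\langle r,f\rangle=\alpha_j+\beta_j\langle\phi'(\om_j),f\rangle .
\]
Since $\|\phi'(\om_j)\|_*\le CM$, the claim follows in this case. In general, move the
points linearly from $\om_j$ to $\xi_j$. They stay $1/(2L)$-separated. Integrating
\eqref{hs} along the path shows that $r$ changes in $\|\cdot\|_*$ by at most
\[
C\ell M\max_jd(\xi_j,\om_j)\,\max_j(|\alpha_j|+M|\beta_j|).
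\]
For small $c$ this is absorbed in the left side.
\end{proof}

\subsection{Perturbation of the windowed pencil}

We now analyze \eqref{psi}. As in \cite{Moi,HL}, we reduce to a perturbation of a
diagonal matrix. The window will supply an additional factor $1/M$.

Extend all matrices by zero, so that sample indices run over $\mathbb Z$. With
$A=[w_az_j^a]$, $X=\diag(x_j)$ and $\Lambda=\diag(z_j)$,
\[
T_1=AXA^T+N_1,\qquad T_2=AX\Lambda A^T+N_2,\qquad\|N_1\|_2,\|N_2\|_2\le\|E\|_2 .
\]

\begin{lemma}\label{smin}
The least singular value of $A$ is at least $\sigma:=\frac14\sqrt{L/\kappa}$.
\end{lemma}

\begin{proof}
Among $0\le a<L$, the weight $w_a$ differs from $1$ for at most $2(m-1)\le L/(4\kappa)$
indices, which lie at the two ends. If $\kappa<s$, then $L-1/\delta=L/\kappa$, and
Theorem \ref{sieve} on the remaining rows gives the lower bound $\sqrt{3L/(4\kappa)}$.

If $\kappa=s$, let the rows of $P_0$ be the coefficient vectors of the $p_j$ in
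Lemma \ref{IM}. Then $\|P_0\|_2\le2\sqrt{s/L}$. The matrix $I-P_0A$ is a sum of at most
$L/(4s)$ matrices of rank one, each of norm at most $(2\sqrt s/L)\sqrt s$. Hence
$\|I-P_0A\|_2\le\frac12$, and the least singular value is at least $1/(2\|P_0\|_2)$.
\end{proof}

Assume from now on that
\begin{equation}\label{noise}
\|E\|_2\le\frac{\xmin\sigma^2}8=\frac{\xmin L}{128\kappa}.
\end{equation}
By Weyl's inequality, the $(s+1)$st singular value of $T_1$ is at most $\|E\|_2$, and
$\|E\|_2\|\Sigma^{-1}\|_2\le\frac17$. The identity
\[
U=A(XA^TV\Sigma^{-1})+N_1V\Sigma^{-1}
\]
shows that $\|XA^TV\Sigma^{-1}\|_2\le2/\sigma$. It also shows that the principal angles
between the ranges of $U$ and $A$ have sines at most $\frac17$. The same holds for $V$
and $\bar A$. So we may define
\begin{equation}\label{PQ}
P=(U^*A)^{-1}U^*,\quad Q=V(A^TV)^{-1},\qquad\text{and}\qquad
\|P\|_2,\|Q\|_2\le\frac2\sigma,\quad\|AP\|_2\le2 .
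\end{equation}
With $F=PN_1Q$ and $\Gamma=PN_2Q-\Lambda F$,
\[
P(T_2-\lambda T_1)Q=(\Lambda-\lambda I)(X+F)+\Gamma .
\]
The left side is $\hat\Psi-\lambda I$ multiplied on both sides by invertible matrices
independent of $\lambda$. Also $\|X^{-1}F\|_2\le\frac12$ by \eqref{noise}. Hence
$\hat\Psi$ has the same characteristic polynomial as
\begin{equation}\label{diag}
\Lambda+\Gamma'X^{-1},\qquad\Gamma'=\Gamma(I+X^{-1}F)^{-1},\qquad
\|\Gamma'\|_2\le2\|\Gamma\|_2 .
\end{equation}

\begin{lemma}\label{gamma}
Under \eqref{noise}, $\|\Gamma\|_2\le C\kappa^{5/2}\|E\|_2/M^2$.
\end{lemma}

\begin{proof}
Let $Z$ be the unitary shift $(Zu)_a=u_{a-1}$. By the Hankel structure, multiplying
$T_1$ by $Z$ on both sides only moves the windows:
\[
T':=ZT_1Z=[w_{a-1}\,y^\ep_{a+b}\,w_{b+1}]=A_-XA_+^T+N',\qquad A_\pm=[w_{a\pm1}z_j^a].
\]
The leading singular vectors of $T'$ are $U'=ZU$ and $V'=Z^{-1}V$. The matrices
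$A_-=ZA\Lambda$ and $A_+=Z^{-1}A\Lambda^{-1}$ have the same singular values as $A$.

Put $\eta=\kappa^{3/2}/M$. We have $|w_{a+1}-w_a|\le1/m\le8\kappa/L$, and these
differences are supported on $L+1$ consecutive indices. Theorem \ref{sieve} gives the
first of the bounds
\begin{equation}\label{diffs}
\|A_\pm-A\|_2\le C\eta\sigma,\qquad
\|ZN_2-N_1\|_2+\|N'-ZN_2\|_2\le C\eta\|E\|_2 .
\end{equation}
For the second, note that $ZN_2=[w_{a-1}\ep_{a+b}w_b]$. Each of the two differences is
therefore the leading $(L+1)\times L$ block of $E$, or its transpose, multiplied by
diagonal matrices of norms at most $1/m$ and $1$.

We compare the singular subspaces by a variant of Wedin's argument \cite{W} that avoids
$\xmax$. Let $\Pi=I-U'U'^*$, $\theta_1=\|\Pi U\|_2$ and
$\theta_2=\|(I-V'V'^*)V\|_2$. Then
\[
\Pi U=\Pi\big[T'+(A-A_-)XA^T+A_-X(A-A_+)^T+(N_1-N')\big]V\Sigma^{-1}.
\]
The matrix $\Pi T'=\Pi T'(I-V'V'^*)$ has norm at most $\|E\|_2$, so the first term
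contributes at most $\theta_2/7$. From $\Pi A_-XA_+^T=\Pi(T'-N')$ we get
$\|\Pi A_-X\|_2\le2\|E\|_2/\sigma$. With $\|XA^TV\Sigma^{-1}\|_2\le2/\sigma$ and
\eqref{diffs}, this bounds each of the other three terms by $C\eta$. Thus
$\theta_1\le\theta_2/7+C\eta$. The same argument for the transposed matrices gives
$\theta_2\le\theta_1/7+C\eta$. Hence $\theta_1\le C\eta$.

Let $P'=(U'^*A_-)^{-1}U'^*=\Lambda^{-1}PZ^{-1}$. Since $P'A_-=I$,
\[
P'-P=P'(I-AP)+P'(A-A_-)P .
\]
Here $P'=P'U'U'^*$ and $I-AP=(I-UU^*)(I-AP)$. Moreover
$\|U'^*(I-UU^*)\|_2=\theta_1$, since the two subspaces have equal dimension. So
\eqref{PQ} and \eqref{diffs} give $\|P'-P\|_2\le C\eta/\sigma$. Finally
$P=\Lambda P'Z$, whence
\[
\Gamma=\Lambda\big[(P'-P)ZN_2+P(ZN_2-N_1)\big]Q,\qquad
\|\Gamma\|_2\le C\eta\|E\|_2/\sigma^2 .\qedhere
\]
\end{proof}

If $\lambda$ is an eigenvalue of $\Lambda+t\Gamma'X^{-1}$ with $0\le t\le1$, then
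$(\Lambda-\lambda I)X+t\Gamma'$ is singular, so
$\min_j|x_j||z_j-\lambda|\le\|\Gamma'\|_2$. By \eqref{diag}, Lemma \ref{gamma} and the
continuity of the eigenvalues in $t$, we have proved the following.

\begin{theorem}\label{esprit}
Under \eqref{sep} and \eqref{noise}, the eigenvalues of $\hat\Psi$ lie in the union of
the discs
\[
|\lambda-z_j|\le C\kappa^{5/2}\frac{\|E\|_2}{|x_j|M^2},\qquad j=1,\dots,s .
\]
Each connected component of the union contains as many eigenvalues as points $z_j$.
\end{theorem}

\begin{remark}\rm
The theorem is false without the window. Take $s=1$ and $x_1=z_1=1$. The first-order
error of the unwindowed eigenvalue is $\langle\ep,h\rangle$ with
$h=(z^L-1)^2/(L^2(z-1))$, and $\|h\|_{L^1}\asymp(\log L)/L^2$. The noise
$\ep_a=it\int_0^1\overline{\operatorname{sgn}h(e(u))}\,e(au)\,du$ has $\|E\|_2\le t$
and $\langle\ep,h\rangle=it\|h\|_{L^1}$. As $t\to0$, the frequency error is therefore
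at least $ct(\log M)/M^2$.
\end{remark}

\subsection{Refinement and the main theorem}

It remains to remove the factor $\kappa^{5/2}$. Put
$\err(\xi)=\max_jM|x_j|\,d(\xi_j,\om_j)$.

\begin{lemma}\label{newton}
There are absolute constants $c_1,C_1$ such that, if $\err(\xi)$ and $\|\ep\|_*$ are at
most $c_1\xmin/\ell$, then the step \eqref{GN} is well defined and
\[
\err(\xi^+)+\max_j|\alpha_j-x_j|\le C_1\|\ep\|_*+\tfrac12\err(\xi).
\]
\end{lemma}

\begin{proof}
Write $\om_j=\xi_j+t_j$ with $|t_j|=d(\xi_j,\om_j)$. By Taylor's formula, the choice
$\alpha_j=x_j$, $\beta_j=x_jt_j$ in \eqref{GN} leaves the residual
\[
\ep+\int_0^1(1-u)\sum_jx_jt_j^2\,\phi''(\xi_j+ut_j)\,du .
\]
By \eqref{star} and \eqref{hs}, its norm is at most
$R:=\|\ep\|_*+C\ell\err(\xi)^2/\xmin$. The residual of a minimizer is no larger.
Applying Theorem \ref{ingham}(b) to the difference of the two residuals gives
\[
|\alpha_j-x_j|+M|\beta_j-x_jt_j|\le CR .
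\]
For small $c_1$ it follows that $|\alpha_j|\ge|x_j|/2$. Since $t_j$ is real and
$M|t_j|\le1$,
\[
M|x_j|\,d(\xi_j^+,\om_j)\le2M\big|\beta_j-x_jt_j-(\alpha_j-x_j)t_j\big|\le CR .
\]
Finally $R\le\|\ep\|_*+Cc_1\err(\xi)$, and we take $c_1$ small.
\end{proof}

The preceding results combine into the main theorem.

\begin{theorem}\label{main}
Assume \eqref{sep}; in particular, every separation $\rho\ge2$ is allowed. Let
$(\hat\om,\hat x)$ be obtained in either of the following ways.
\begin{itemize}
\item[\rm(i)] It is the output of refined SS-ESPRIT, and
$\|E\|_2\le c\,\xmin M/\kappa^3$.
\item[\rm(ii)] It minimizes $\|y^\ep-\sum_{j=1}^s\hat x_j\phi(\hat\om_j)\|_*$ over all
amplitudes and $\delta$-separated frequencies, and at least one of
$\|\ep\|_2\le c\,\xmin\sqrt M$ and $\|E\|_2\le c\,\xmin M/\ell$ holds.
\end{itemize}
Then, after relabeling, for every $j$
\begin{equation}\label{bound}
|\hat x_j-x_j|+M|x_j|\,d(\hat\om_j,\om_j)\le
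C\min\Big\{\frac{\|\ep\|_2}{\sqrt M},\ \frac{(1+\log\kappa)\|E\|_2}M\Big\}.
\end{equation}
The constants $c,C$ do not depend on $M$, $s$, $\delta$ or the amplitudes.
\end{theorem}

\begin{proof}
By \eqref{star} it suffices to bound the left side by $C\|\ep\|_*$.

(i) For small $c$, \eqref{noise} holds and the discs of Theorem \ref{esprit} have radii
less than $1/(2L)$, so they are disjoint. After relabeling, the initial estimate satisfies
\[
\err(\xi)\le C\kappa^{5/2}\|E\|_2/M\le
\min\{Cc\,\xmin\kappa^{-1/2},\ C\kappa^{5/2}\|\ep\|_*\}.
\]
Also $\|\ep\|_*\le c\,\ell\,\xmin/\kappa^3$. As $\ell\le2\sqrt\kappa$, for small $c$
both $\err(\xi)$ and $(1+2C_1)\|\ep\|_*$ are at most $c_1\xmin/\ell$. By induction,
Lemma \ref{newton} applies at every step. After $J$ steps the left side of
\eqref{bound} is at most $(2C_1+C2^{-J}\kappa^{5/2})\|\ep\|_*$, and $2^J\ge\kappa^3$.

(ii) A minimizer exists, since the separated configurations form a compact set on
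which the Vandermonde matrix has full column rank. The true signal is a competitor, so
the fitted signal $\hat y$ satisfies $\|\hat y-y\|_*\le2\|\ep\|_*$. Apply
Theorem \ref{ingham}(a).
\end{proof}

\begin{remark}\rm
By Theorem \ref{ingham}(b), the column $x_j\phi'(\om_j)$ of the Jacobian of
\eqref{model} has distance at least $c|x_j|M^{3/2}$ from the span of the other columns.
For white Gaussian noise of variance $v$, the Cram\'er--Rao bound for $\om_j$ is
therefore at most $Cv/(|x_j|^2M^3)$ on the whole range \eqref{sep}.
\end{remark}

\subsection{Lower bounds}

The separation condition cannot be relaxed to $\delta=1/(L+1)$. Take $s=L+1$,
$\om_j=t+j/(L+1)$ and $x_j=e(-L\om_j)$. Then $y_L=L+1$ and all other samples vanish,
whatever the value of $t$. The Euclidean noise threshold in Theorem \ref{main}(ii) is
also optimal up to the constant, since noise of norm $\xmin\sqrt{M+1}$ can erase a
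component.

Both error rates are optimal as soon as the frequencies have room to move.

\begin{theorem}\label{lower}
Let $1/L\le\delta\le1/(s+1)$. For any estimator, consider its worst Hausdorff error over
all signals with $s$ frequencies that are $\delta$-separated and amplitudes of modulus
$\xmin$. This error is at least
\begin{itemize}
\item[\rm(a)] $c\,\eta/(\xmin M^{3/2})$ under noise $\|\ep\|_2\le\eta$, if
$\eta\le c\,\xmin\sqrt M$;
\item[\rm(b)] $c\,\ell\,\eta/(\xmin M^2)$ under noise $\|E\|_2\le\eta$, if
$\eta\le c\,\xmin M/\ell^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\xmin=1$. We construct signals $y,y'$ whose frequency sets are at Hausdorff
distance $\tau/L$. For (a) we need $\|y-y'\|_2\le C\tau\sqrt M$ whenever
$0<\tau\le\frac14$. For (b) we need
\begin{equation}\label{goal}
\|\HH(y'-y)\|_2\le CM\tau/\ell\qquad\text{whenever }0<\tau\le1/(4\ell).
\end{equation}
Then choose $\tau$ to make the respective bound equal to $\eta$. The data $y'$ can come
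from either signal, so the error is at least $\tau/(2L)$ for one of them.

Our signals are sums of vectors $\psi(\om)=e(-L\om)\phi(\om)$, for which \eqref{hs} also
holds by Leibniz's rule. Taking the frequencies $0,\delta,\dots,(s-1)\delta$ and
increasing the last one by $\tau/L$ proves (a). It also proves \eqref{goal} when
$\kappa<9$.

For $\kappa\ge9$ put $R=\lfloor\sqrt\kappa\rfloor$ and
\[
g_k=\max\Big\{0,\ 1-\frac{\log(1+|k|)}{\log(1+R)}\Big\}.
\]
Since $2R-1\le s$, we may let $k$ run over $s$ consecutive integers that include all
$|k|<R$. Set
\[
\om_k=k\delta+\frac\tau L(1-g_k)1_{k>0},\qquad\om_k'=\om_k+\frac\tau Lg_k .
\]
In both sequences the offset from $k\delta$ is nondecreasing and lies in $[0,\tau/L]$.
As $(s+1)\delta\le1$, both sets are $\delta$-separated. Their Hausdorff distance is
$\tau/L$. Let $y=\sum\psi(\om_k)$, $y'=\sum\psi(\om_k')$ and
\[
r=\frac\tau L\sum_kg_k\psi'(k/L).
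\]
We have
$y'-y=(\tau/L)\int_0^1\sum_kg_k\psi'(\om_k+u\tau g_k/L)\,du$.
By \eqref{kappa}, $L\delta-1\le1/(\kappa-1)$. So for $|k|<R$ the arguments of $\psi'$ are
within $C(\kappa^{-1/2}+\tau)/L$ of $k/L$. They stay $1/L$-separated when moved linearly
to $k/L$. Hence \eqref{hs} gives
\[
\|\HH(y'-y-r)\|_2\le CM\tau(\kappa^{-1/2}+\tau)\le CM\tau/\ell .
\]

It remains to bound $\HH(r)$. We have $r_a=2\pi i\tau L^{-1}(a-L)\sum_kg_ke(ak/L)$. By
Parseval's identity, $\|r\|_2\le C\tau\sqrt{LR}\le CM\tau\kappa^{-1/4}$. We may therefore
discard the first row of $\HH(r)$, and also its last column if $M=2L$. With its columns
reversed, the remaining $L\times L$ matrix is the commutator
\[
2\pi i\tau L\,\big[D,\ \mathcal F\diag(g_k)\mathcal F^*\big],\qquad
D=\diag(a/L),\quad\mathcal F=L^{-1/2}[e(ak/L)],
\]
where $1\le a\le L$ and $-L/2<k\le L/2$. The matrix $\mathcal F$ is unitary, and
$|(\mathcal F^*D\mathcal F)_{jk}|=(2L|\sin(\pi(j-k)/L)|)^{-1}$ for $j\ne k$. So the entry
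$(j,k)$ of $[\mathcal F^*D\mathcal F,\diag(g_k)]$ vanishes if $|j|=|k|$. Otherwise its
modulus is at most
\[
\frac{|g_j-g_k|}{4\big||j|-|k|\big|}\le\frac{\mathcal K(1+|j|,1+|k|)}{4\log(1+R)},
\qquad\mathcal K(a,b)=\frac{\log a-\log b}{a-b},\quad\mathcal K(a,a)=\frac1a .
\]
Since $\mathcal K(a,b)$ decreases in $b$,
\[
\sum_{b\ge1}\mathcal K(a,b)b^{-1/2}\le\int_0^\infty\mathcal K(a,b)b^{-1/2}\,db=Ca^{-1/2}.
\]
By Schur's test, $\mathcal K$ is a bounded matrix on square-summable sequences. Each
value of $1+|j|$ occurs at most twice, and $\log(1+R)\ge c\,\ell$. Thus
$\|\HH(r)\|_2\le CM\tau/\ell$, which proves \eqref{goal}.
\end{proof}

\section{Conclusion}\label{concl}

Theorems \ref{main} and \ref{lower} identify the small-noise minimax frequency error, up
to absolute constants, for $1/L\le\delta\le1/(s+1)$. It is
$\|\ep\|_2/(\xmin M^{3/2})$ in terms of the Euclidean norm of the noise, and
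$(1+\log\kappa)\|E\|_2/(\xmin M^2)$ in terms of its Hankel norm. Refined SS-ESPRIT
attains both. Compared with \eqref{old}, the endpoint $\rho=2$ is included, the double
pole becomes a logarithm, the dynamic range disappears, and a factor $1/M$ is gained.
Theorem \ref{esprit} already gives all of these except the logarithm, without
refinement. Its noise condition is, up to a constant, no stronger than the bound that
\cite{F} imposes on the first $L$ rows of $E$.

The deterministic frequency bounds for ESPRIT and the matrix pencil method in
\cite{Moi,AB,LLF,HL} scale like $\|E\|_2/(\xmin M)$ at best, and they pass through the
least singular value of a Vandermonde matrix. The last two of these papers also treat
clustered frequencies, which we do not. Ding, Epperly, Lin and Zhang \cite{DELZ} proved
the rate $M^{-3/2}$, up to logarithms, for ESPRIT with positive amplitudes and random
noise, with factors polynomial in $s$ and $1/\delta$.

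The closest result with absolute constants is that of Fannjiang, Li and Liao
\cite{FLL}, who proved Gradient-MUSIC minimax optimal for separations of about $8$ RL or
more. Independently of any algorithm, Diederichs \cite[Corollary 5.1]{D} proved Lipschitz
stability from about $6$ RL, and Ferreira Da Costa and Mitra \cite{FM} proved stability
of the Fisher information above about $3.54$ RL. These two results control sums of squares
over all frequencies. Estimating one frequency at a time is what allows
Theorem \ref{ingham} to reach exactly $2$ RL with absolute constants.

We have not optimized the constants, and we do not claim that the factor $\kappa^{-3}$ in
Theorem \ref{main}(i) is sharp. It is a constant for each fixed $\rho>2$. Near the
endpoint, however, only the nonconvex fit in (ii) is shown to tolerate noise of norm
$c\,\xmin\sqrt M$. Whether an efficient algorithm can do so at $\rho=2$ remains open.

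\begin{thebibliography}{99}

\bibitem{AB} C. Aubel and H. B\"olcskei, Deterministic performance analysis of subspace
methods for cisoid parameter estimation, \emph{Proc. IEEE ISIT}, 2016.

\bibitem{BT} M. Bakonyi and D. Timotin, On an extension problem for polynomials,
\emph{Bull. London Math. Soc.} 33 (2001), 599--605.

\bibitem{D} B. Diederichs, Well-posedness of sparse frequency estimation,
arXiv:1905.08005.

\bibitem{DELZ} Z. Ding, E. N. Epperly, L. Lin and R. Zhang, The ESPRIT algorithm under
high noise: optimal error scaling and noisy super-resolution, arXiv:2404.03885.

\bibitem{F} A. Fannjiang, Compressive spectral estimation with single-snapshot ESPRIT:
stability and resolution, arXiv:1607.01827.

\bibitem{FLL} A. Fannjiang, W. Li and W. Liao, Optimality of Gradient-MUSIC for spectral
estimation, arXiv:2504.06842.

\bibitem{FM} M. Ferreira Da Costa and U. Mitra, On the stability of super-resolution and
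a Beurling--Selberg type extremal problem, arXiv:2202.02932.

\bibitem{HL} W. Huang and P. Liu, Stability analysis of single- and multi-snapshot
ESPRIT, arXiv:2611.13633.

\bibitem{I36} A. E. Ingham, Some trigonometrical inequalities with applications to the
theory of series, \emph{Math. Z.} 41 (1936), 367--379.

\bibitem{I50} A. E. Ingham, A further note on trigonometrical inequalities,
\emph{Proc. Cambridge Philos. Soc.} 46 (1950), 535--537.

\bibitem{LLF} W. Li, W. Liao and A. Fannjiang, Super-resolution limit of the ESPRIT
algorithm, \emph{IEEE Trans. Inform. Theory} 66 (2020), 4593--4608.

\bibitem{Moi} A. Moitra, Super-resolution, extremal functions and the condition number
of Vandermonde matrices, \emph{Proc. STOC}, 2015.

\bibitem{MV} H. L. Montgomery and R. C. Vaughan, Hilbert's inequality,
\emph{J. London Math. Soc.} (2) 8 (1974), 73--82.

\bibitem{Mor} L. J. Mordell, On Ingham's trigonometric inequality,
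\emph{Illinois J. Math.} 1 (1957), 214--216.

\bibitem{NF} L. N. Nikolskaya and Yu. B. Farforovskaya, Toeplitz and Hankel matrices as
Hadamard--Schur multipliers, \emph{St. Petersburg Math. J.} 15 (2004), 915--928.

\bibitem{RK} R. Roy and T. Kailath, ESPRIT---estimation of signal parameters via
rotational invariance techniques, \emph{IEEE Trans. Acoust. Speech Signal Process.} 37
(1989), 984--995.

\bibitem{W} P.-\AA. Wedin, Perturbation bounds in connection with singular value
decomposition, \emph{BIT} 12 (1972), 99--111.

\end{thebibliography}
\end{document}
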